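# Universal Recovery and Rank Thresholds for Structured Sparse Projections with Random Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a k-sparse signal from m linear samples when the zero pattern of the projection matrix is deterministic and the support of the signal is uniformly random. Fix a column weight K ≥ 3 and let m → ∞ with k/m → c. We prove that every balanced incomplete block design without repeated blocks has the same thresholds in c as a fully random pattern. This holds for iterative decoding with random phases, for ℓ₀ minimization with random phases and generic real amplitudes, and for linear independence of the active columns. The last threshold is the K-XORSAT threshold, over every field and for every fixed choice of non-zero entries. The main tool applies to any matrix of bounded column weight: if columns are sampled independently and every pair of rows shares o(1) sampled columns in expectation, then rank and maximum matching size differ by o(m+k) in expectation. As a further consequence, the Linial–Peled threshold for random simplicial complexes holds over every field, and below it the homology is torsion-free with high probability.**

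***Index Terms*—Compressed Sensing, block designs, peeling, sparse random matrices, XORSAT**

## I. Introduction

In Compressed Sensing (CS) [1], a signal $x$ of length $n$ with $k$ non-zero coefficients is observed through $m$ samples $y=Px$. The ideal decoder solves

$$\min\|\hat x\|_0\quad\text{subject to}\quad P\hat x=y. \tag{1}$$

If each column of $P$ has only $K$ non-zero entries, a much faster method is available. One finds a sample that involves a single non-zero coefficient, subtracts that coefficient, and repeats. This procedure, called peeling, is the basis of the Complex Randomness-in-Structured Projection (CRISP) scheme of Abdolhosseini Moghadam and Radha [2] and of the schemes in [3], [4]. CRISP permutes the columns of a binary base matrix and replaces its ones by random phases. Its authors expected that taking the base matrix from a Balanced Incomplete Block Design (BIBD) would lower the number of samples needed.

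For fully random base matrices the picture is well understood. Sharp thresholds are known for peeling [5], for matching the active columns to rows [6]–[9], and for linear independence over $\mathbb F_2$, which is the XORSAT problem [6], [10], [11]. The rank is also known over other fields [12], [13]. The rank proofs rely on the symmetry of the random model, whereas a design may contain only about $m^2$ of the $\binom mK$ possible columns and may have many algebraic dependencies. Less is known for structured patterns. For arithmetic progressions (double hashing), peeling was studied in [14] and the matching threshold was found in [15], [16]. For simplicial boundary matrices, Linial and Peled [17] found the rank in characteristic zero by a spectral method. To our knowledge, the rank threshold over finite fields was not known in either case.

In this paper we determine these thresholds for all BIBDs with fixed block size $K\ge3$ and no repeated blocks, and for a wider class of patterns, when the support is uniformly random. In section II we show that the CRISP solver has the same threshold on every such design as on a random base matrix. We then prove the main result, Theorem 2: in a sparse matrix with small row overlaps, the rank of a random set of columns is asymptotically independent of the field and of the non-zero entries. Hence every such design has the XORSAT threshold. In section III we deduce the threshold of (1) for generic amplitudes. We also extend the theorem of [17] to all fields and prove the subcritical half of a conjecture of Łuczak and Peled [18] on torsion. Section IV gives concluding remarks.

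## II. Structured Projection Matrices

Limits are taken as $m\to\infty$, and "whp" means with probability tending to one. Except in Theorem 2, $K\ge3$ and $c>0$ are fixed and $k/m\to c$.

### A. Base Matrices

Let $p$ be a binary $m\times n$ matrix with $K$ ones in each column, and let $B_j\subset[m]$ be the support of column $j$. Let $r=Kn/m$, and let $\lambda$ be the largest number of columns shared by two distinct rows. We call a sequence of base matrices

- *balanced* if all row weights are $(1+o(1))r$, uniformly, and $\lambda=o(r)$;
- *design-like* if in addition the sets $B_j$ are distinct and $\lambda=O(r/m)$.

Every BIBD without repeated blocks is design-like, since $r=\lambda(m-1)/(K-1)$. Another example has as columns the points of an affine plane of order $q$, and as rows the lines in $K$ directions. There $m=Kq$, $r=q$ and $\lambda=1$. The *complete design*, which consists of all $K$-subsets of $[m]$, gives the fully random model.

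A matrix $P$ over a field *has pattern* $p$ if its non-zero entries are exactly at the ones of $p$. The active set $S$ is a uniformly random $k$-subset of $[n]$, independent of $P$. The column permutation in CRISP produces such a set for every fixed signal. We write $P_S$ for the submatrix of active columns.

For a set $X$ of columns let $N(X)=\bigcup_{j\in X}B_j$. A non-empty $X$ is a *stopping set* if every row of $N(X)$ lies in at least two columns of $X$. The support of a linear dependency among columns is a stopping set. Peeling $X$ leaves the union of its stopping sets, which is called the *core* of $X$. For $b\in\{1,2\}$, let $\nu_b(X)$ be the largest number of columns $j\in X$ that can each be assigned to a row of $B_j$, with at most $b$ columns per row.

Define

$$\varphi(z)=1-e^{-cKz^{K-1}},\qquad c_K=\min_{0<z<1}\frac{-\ln(1-z)}{Kz^{K-1}}, \tag{2}$$

and let $\alpha$ be the largest fixed point of $\varphi$ in $[0,1]$. We use two published results on matchings.

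**(F1)** [7]–[9]. For the complete design, $(k-\nu_b(S))/m$ converges in probability to a constant $\delta_b(c)$. There is a threshold $c^*_{K,b}$ such that $\delta_b(c)=0$ below it and $\delta_b(c)>0$ above it. Moreover,

$$\delta_1(c)=\max\{0,\ c\alpha^K-\alpha-(1-\alpha)\ln(1-\alpha)\}. \tag{3}$$

**(F2)** [7]. If a sequence of finite graphs has a local weak limit, then the maximum matching size divided by the number of vertices converges to a constant that depends only on that limit.

The constants have the following approximate values.

| $K$ | $c_K$ | $c^*_{K,1}$ | $c^*_{K,2}$ |
|---|---|---|---|
| 3 | 0.818 | 0.918 | 1.976 |
| 4 | 0.772 | 0.977 | 1.996 |
| 5 | 0.702 | 0.992 | 1.999 |

In the proofs, and in Lemmas 1 and 2, each column is placed in $S$ independently with probability $\rho=cm/n=cK/r$. This loses nothing. Ranks and matching sizes change by at most one per column. The other events and quantities in our theorems are monotone in $S$, and a uniform $k$-set can whp be placed between independent-selection sets with parameters $c-\varepsilon$ and $c+\varepsilon$.

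Consider the bipartite graph joining each $j\in S$ to the rows of $B_j$. Let $\mathcal T$ be the random tree in which every row has a Poisson$(cK)$ number of child columns and every non-root column has $K-1$ child rows. Its root is either a row, or a column with $K$ child rows.

**Lemma 1.** *For balanced base matrices and every fixed radius, the empirical distributions of the neighborhoods of rows and of active columns converge in probability to those of the corresponding roots of $\mathcal T$. Consequently,*

$$(|S|-\nu_b(S))/m\to\delta_b(c)\quad\text{in probability.} \tag{4}$$

*Proof.* Explore from a root, exposing the columns through the current row one at a time, and stop when $M$ rows have been found. Only $O(M^2\lambda)$ columns contain two discovered rows. Since $\rho\lambda\to0$, whp no column that contains two already discovered rows is found to be active. Each row has $(1+o(1))r$ other columns, so its number of children is asymptotically Poisson$(cK)$. Letting $M$ grow gives convergence in distribution.

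The same exploration from two independent uniform roots gives two independent trees. Chebyshev's inequality then gives convergence in probability. Finally, apply (F2) to the graph with every row repeated $b$ times, passing to almost surely convergent subsequences. The limit is the same as for the complete design, so (F1) gives (4). ■

The next lemma controls small sets. Write

$$\operatorname{exc}(X)=K|X|-|N(X)|=\sum_{v\in N(X)}(\deg_X v-1).$$

**Lemma 2.** *For design-like base matrices and every $\varepsilon>0$ there is $\gamma>0$ such that whp:*

1. *$S$ contains no stopping set of size at most $\gamma m$.*
2. *Every $X\subset S$ with $|X|\le\gamma m$ has $\operatorname{exc}(X)\le(1+\varepsilon)|X|+\ln m$.*
3. *If $\lambda=1$ and $K\ge4$, no stopping set of size at most $\gamma m$ has all but one of its columns in $S$.*

*Proof.* Let $X$ be a connected set of $s\le m$ columns. Start a list with the smallest row of $N(X)$. At each step, take the earliest listed row that lies in an unexplored column of $X$, explore the smallest such column, and append its new rows in increasing order. Call the step *closing* if the column contains a second listed row. If there are $t$ closing steps, then $|N(X)|\ge1+(K-1)(s-t)$, so

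$$\operatorname{exc}(X)\le s-1+(K-1)t. \tag{5}$$

There are $m$ choices for the first row. The list positions of the current rows form a non-decreasing sequence, for which there are at most $2^{(K+1)s}$ choices. There are at most $2^s$ choices for the set of closing steps. A closing column can be chosen in at most $Ks\lambda$ ways, and any other column in at most $2r$ ways. Since $\rho r=O(1)$ and $\rho\lambda=O(1/m)$, the expected number of connected $s$-sets in $S$ with at least $t$ closing steps is at most

$$mC^s(s/m)^t \tag{6}$$

for a constant $C$. For fixed $\kappa>0$ and $a\in\{2,3\}$, a sufficiently small $\gamma$ gives

$$\sum_{s\le\gamma m}sC^s(s/m)^{\max(a,\kappa s)}=O(m^{-a}). \tag{7}$$

Indeed, each term with $s\ge2a/\kappa$ is at most $s^{a+1}m^{-a}(C\gamma^{\kappa/2})^s$, and there are boundedly many other terms.

For part 1 it suffices to consider connected stopping sets. Such a set has $\operatorname{exc}(X)\ge Ks/2$, so

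$$(K-1)t\ge(K/2-1)s+1. \tag{8}$$

The supports are distinct, so $s\ge3$. Hence $t\ge\max(2,s/4)$, and (6) and (7) apply.

For part 2, a connected set with $\operatorname{exc}(X)>(1+\varepsilon)s$ has $t>\kappa s$, where $\kappa=\varepsilon/K$. By (6) and (7), whp there is no such set with $2/\kappa\le s\le\gamma m$. By (6) with $t=1$, the expected number with $s<2/\kappa$ is $O(1)$, so whp their values of $\operatorname{exc}$ total at most $\ln m$. Now sum over the components of $X$.

For part 3, the condition $\lambda=1$ forces $s\ge K+1$. Then (8) gives $t\ge3$ unless $K=4$ and $s=5$. In that case any two columns meet and no three share a row, so the last three steps are closing. Allowing one inactive column multiplies (6) by at most $s/\rho=O(sm)$. Apply (7) with $a=3$. ■

### B. The CRISP Solver

A *CRISP matrix* has entries $e^{i\phi_{vj}}$ at the ones of $p$, with independent phases uniform on $[0,\pi)$. The signal is real. The solver of [2] compares the phase of each residual sample with the phases in its row; we compare modulo $\pi$ to allow negative amplitudes. A match identifies one non-zero coefficient, which is subtracted, and shows that the other unknowns of that row vanish. A zero sample shows that all unknowns of its row vanish. When no further step is possible, the solver uses linear inversion if the number of undetermined coefficients does not exceed the rank of their columns. Otherwise it fails.

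As observed in [2], false matches have probability zero for a fixed signal. To see this, suppose that a partial sum $z$ in row $v$ has at least two non-zero terms. For any entry $l$ of that row, one of the terms has an index $j\ne l$, and $\operatorname{Im}(ze^{-i\phi_{vl}})$ is a non-constant analytic function of $\phi_{vj}$. It is therefore non-zero almost surely, and there are finitely many cases. So the iterative stage is exactly the peeling of $S$.

Lemma 1 describes only boundedly many rounds of peeling. To show that peeling eventually stops, we find a part of the core that is stable under small changes, in the spirit of Riordan [19].

**Theorem 1.** *Let $P$ be a CRISP matrix with a design-like base matrix, and let $x$ have support $S$ and arbitrary non-zero real amplitudes independent of the phases. If $c<c_K$, the solver recovers $x$ whp. If $c>c_K$, it fails whp, and the number of unrecovered non-zero coefficients divided by $k$ tends to $\alpha^K>0$ in probability.*

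*Proof.* Put $a_0=1$ and $a_{t+1}=\varphi(a_t)$, so that $a_t\downarrow\alpha$. The root column of $\mathcal T$ survives $t$ parallel rounds of peeling with probability $a_t^K$. By Lemma 1, the core has at most $(c\alpha^K+o(1))m$ columns whp. If $c<c_K$ then $\alpha=0$, and Lemma 2 shows that the core is empty.

Suppose $c>c_K$. The function minimized in (2) equals $\sum_{i\ge1}z^{i-K+1}/(Ki)$. It is strictly convex and tends to infinity at both ends. Hence $\{z:\varphi(z)>z\}$ is an open interval with right endpoint $\alpha$, and $\alpha$ is continuous in $c$. By the mean value theorem, there are $\beta<\alpha$ arbitrarily close to $\alpha$ with

$$\sigma:=\varphi(\beta)-\beta>0,\qquad\varphi'(\beta)\le1.$$

Fix such a $\beta$, and put $h=\lceil1/\sigma\rceil$ and $L=K^{h+1}$.

*A stable subtree.* Let $G$ be a property of a row of $\mathcal T$ that is determined by its descendants. A *$G$-column* is a column whose child rows all have $G$. A row has property $T_0(G)$ if it has at least two child $G$-columns. It has $T_i(G)$ if it has $T_0(G)$ or has a child $T_{i-1}(G)$-column. These properties increase with $i$ and with $G$.

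Let $G_0$ hold always, and let $G_{t+1}=T_h(G_t)$. The $G_t$ decrease. We claim that $\Pr(G_t)\ge\beta$ for all $t$. Assume this for $t$, and put $\Lambda=cK\Pr(G_t)^{K-1}$, $z_i=\Pr(T_i(G_t))$ and $z_{-1}=0$. For $i\le h$ we have $T_i(G_t)\subset G_t$, and therefore

$$z_i=\Phi(\Lambda,cKz_{i-1}^{K-1}),\qquad \Phi(\Lambda,\mu)=1-e^{-\Lambda}(1+\Lambda-\mu).$$

The function $\Phi$ is non-decreasing in both arguments when $\mu\le\Lambda$. Let $g(z)=\Phi(cK\beta^{K-1},cKz^{K-1})$. On $[0,\beta]$ we have $g'\le\varphi'(\beta)\le1$, and $g(\beta)=\beta+\sigma$. Thus $g(z)\ge z+\sigma$ on this interval, and $z_i\ge\min(z_{i-1},\beta)+\sigma$. So $z_h\ge\beta$, which proves the claim.

Let $G_\infty=\bigcap_tG_t$. The tree is locally finite, so $G_\infty\subset T_h(G_\infty)$. With probability at least $\beta^K$, all rows of the root column have $G_\infty$. In that event, choosing witnesses recursively gives a set $H'$ of columns containing the root. Each of its rows has one or two child columns in $H'$, and no downward path has more than $h$ consecutive rows with one child.

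For any set $H$ of columns, link two of them if they share a row of degree exactly two in $H$. Call the components *clusters*. Call a column *weak* if it has a row of degree one or lies in a cluster with more than $L$ columns. The set $H'$ has no weak columns. If $H\supset H'$, then a row of $N(H')$ with degree two in $H$ has both its columns in $H'$. So no column of $H'$ is weak in $H$ either.

Now put $H_0=S$, and obtain $H_{t+1}$ by deleting the weak columns of $H_t$. For fixed $t_0$, membership in $H_{t_0}$ depends on a neighborhood of bounded radius. Lemma 1 and the preceding paragraph give $|H_{t_0}|\ge(c\beta^K-o(1))m$ whp. Some $H=H_t$ with $t<t_0$ is at least this large and has $w\le|S|/t_0$ weak columns.

*Peeling $H$ stops early.* Take $\gamma$ from Lemma 2 with $\varepsilon=1/(2L)$. Peel $H$ one column at a time, and let $X$ be the first $s\le\gamma m$ columns removed. Each is removed because of a row in which it is the last remaining column. These *trigger* rows are distinct, and all their $H$-columns lie in $X$.

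Let $s_1,s_2,s_3$ count the triggers of $H$-degree one, two, and at least three. Then $s_1\le w$ and $s_2+2s_3\le\operatorname{exc}(X)$, so

$$s_3\le w+\frac{s}{2L}+\ln m.$$

The first column removed from a cluster cannot have a trigger of degree two. Hence $X$ meets at most $s_1+s_3$ clusters, and $s\le w+L(s_1+s_3)$. It follows that

$$s\le6Lw+2L\ln m. \tag{9}$$

For large $t_0$ the right side is below $\gamma m/2$, so (9) bounds the total number of columns removed. The core of $S$ contains the core of $H$. Letting $t_0\to\infty$ and then $\beta\to\alpha$ gives the stated core size.

*Linear inversion does not help.* Put $\gamma'=c\alpha^K/2$, and consider a set of rows that contains fewer than $\xi n$ of the supports $B_j$. It contains at least $\gamma'm$ active supports with probability at most $(e\xi c/\gamma')^{\gamma'm}$, which is at most $4^{-m}$ for a small constant $\xi$. A union bound over the $2^m$ sets of rows shows that whp the rows of the core contain at least $\xi n$ supports. None of the corresponding coefficients is determined by the iterative stage. Since $n=\Omega(m^2)$, their number exceeds $2m$, and the solver fails. ■

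### C. The Rank Analysis

We now turn to linear independence, which cannot be read directly from Lemma 1. The following theorem needs no regularity assumption and is not asymptotic.

**Theorem 2.** *Let $P$ be an $m\times n$ matrix over any field, with at most $K\ge2$ non-zero entries per column and column supports $B_j$. Place each column $j$ in $S$ independently with probability $\rho_j$, and put*

$$\bar k=\sum_j\rho_j,\qquad \eta=\max_{u\ne v}\sum_{j:\,u,v\in B_j}\rho_j.$$

*Then $\operatorname{rank}P_S\le\nu_1(S)$, and*

$$\mathbb E\,[\nu_1(S)-\operatorname{rank}P_S]\le4K(m+\bar k)\,\eta^{1/(2K-1)}. \tag{10}$$

The proof gradually replaces the columns by generic ones, after adding a few random unit vectors to their span. Adding unit vectors is the pinning method of [12], [13], where it removes relations on uniformly random sets of rows. Here relations must be removed on the prescribed sets $B_j$. For this we use the sampling idea behind the Katz–Trevisan bound for locally decodable codes [20].

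*Proof.* A non-zero minor contains a matching, which gives the first assertion. Put $\theta=\eta^{1/(2K-1)}$. If $\eta=0$, the active columns have weight at most one and the difference is zero. If $\theta\ge1/2$, the right side of (10) exceeds $m$. So assume $0<\theta<1/2$. Every column of weight at least two then has $\rho_j\le\eta<1/2$.

Let $Q$ have the same pattern as $P$, with distinct indeterminates as its non-zero entries. We work over the field that they generate, which does not change $\operatorname{rank}P_S$. Different matchings give different monomials in a minor of $Q$, so $\operatorname{rank}Q_S=\nu_1(S)$ [21].

For $\tau\in[0,1]$, independently for each $j$, let column $j$ be

- absent with probability $1-\rho_j$;
- equal to $P_j$ with probability $\rho_j(1-\tau)$;
- equal to $Q_j$ with probability $\rho_j\tau$.

Put $T=\lceil1/\theta\rceil$. Let $\Pi_1,\dots,\Pi_T$ be independent random sets, each containing every row independently with probability $\theta^2$. Let $V_i$ be the span of the columns present and the unit vectors $e_v$ with $v\in\Pi_1\cup\dots\cup\Pi_i$. Define

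$$R(\tau)=\frac1T\sum_{i=0}^{T-1}\mathbb E\dim V_i.$$

Since $(T-1)\theta^2\le\theta$,

$$R(0)\le\mathbb E\operatorname{rank}P_S+\theta m,\qquad R(1)\ge\mathbb E\,\nu_1(S). \tag{11}$$

Let $V_i^j$ be the same span with column $j$ omitted. Differentiating the product distribution gives

$$\frac{d}{d\tau}\mathbb E\dim V_i=\sum_j\rho_j\left[\Pr(Q_j\notin V_i^j)-\Pr(P_j\notin V_i^j)\right]\le\sum_j\rho_j\Pr(P_j\in V_i^j,\ Q_j\notin V_i^j).$$

The last event requires $|B_j|\ge2$, and it requires $e_v\notin V_i^j$ for some $v\in B_j$. It is independent of the state of column $j$. That column is absent with probability at least $1/2$, and then $V_i^j=V_i$. Therefore, with

$$b_i(v)=\sum_{j:\ v\in B_j,\ P_j\in V_i}\rho_j,$$

we obtain

$$R'(\tau)\le\frac2T\sum_{i=0}^{T-1}\sum_v\mathbb E\left[b_i(v)\,\mathbf 1\{e_v\notin V_i\}\right]. \tag{12}$$

Condition on $V_i$, and suppose that $e_v\notin V_i$ and $b_i(v)>(K-1)\theta$. The sets $B_j\setminus\{v\}$ of the columns counted in $b_i(v)$ are non-empty. Choose a maximal disjoint family among them. Each member has at most $K-1$ rows, so it meets sets of total weight at most $(K-1)\eta$. The family therefore has at least $\theta/\eta=\theta^{-2(K-1)}$ members.

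Each member lies inside $\Pi_{i+1}$ with probability at least $\theta^{2(K-1)}$, independently of the others. So with probability at least $1-1/e>1/2$ one of them does. For that member, $P_j\in V_i$ and $e_u\in V_{i+1}$ for all $u\in B_j\setminus\{v\}$. Hence $e_v\in V_{i+1}$.

Let $w_v=\sum_{j:v\in B_j}\rho_j$, so that $b_i(v)\le w_v$. We have shown that

$$\mathbb E\left[b_i(v)\,\mathbf 1\{e_v\notin V_i\}\right]\le(K-1)\theta+2w_v\Pr(e_v\in V_{i+1}\setminus V_i).$$

For fixed $v$, the events on the right are disjoint as $i$ varies. Also $\sum_vw_v\le K\bar k$. So (12) gives

$$R'(\tau)\le2(K-1)\theta m+4K\theta\bar k.$$

Integrating over $[0,1]$ and using (11) proves (10). ■

**Corollary 1.** *Let $P$ have a balanced pattern. The field and the non-zero entries are arbitrary and may vary with $m$. Then*

$$\frac{\operatorname{rank}P_S}{m}\to c-\delta_1(c)\quad\text{in probability.}$$

*Proof.* Here $\eta=\rho\lambda=cK\lambda/r\to0$. Combine (10), Markov's inequality and (4). ■

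Some condition on the overlaps is necessary. If every row of a matrix appears twice, the rank is at most $m/2$ for every $c$.

To pass from nullity $o(m)$ to nullity zero, we delete a few random columns, as in [17]. The same step can treat all primes at once.

**Lemma 3.** *Fix $C>0$ and $\gamma,\zeta\in(0,1)$. Let $A$ have at most $Cm$ columns, and let $W$ be a set of columns containing at least $\gamma m$ members of every stopping set of $A$. Delete each column of $W$ independently with probability $\zeta$.*

1. *If $A$ has nullity $o(m)$, the remaining columns are independent whp.*
2. *Suppose that $A$ has entries in $\{0,\pm1\}$, column weights at most $K$, and nullity $o(m)$ modulo each fixed prime. Then whp the remaining columns are independent over all fields simultaneously.*

*Proof.* If $|W|<\gamma m$, there is no stopping set and nothing to prove. Otherwise whp at least $\zeta\gamma m/2$ columns are deleted, and we may delete them in a uniformly random order.

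Consider the sum of the nullities over some finite family of fields. While this sum is positive, some kernel vector has at least $\gamma m$ non-zero coordinates in the remaining part of $W$. The next deletion hits one of them with probability at least $\gamma/C$, and then the sum decreases. By the Chernoff bound, the sum reaches zero whp if it starts below $\zeta\gamma^2m/(4C)$. This proves part 1.

For part 2, split the deletion into two independent rounds of equal probability, and fix a large constant $q_0$. By part 1, after the first round the columns are whp independent modulo every prime up to $q_0$, and hence over $\mathbb Q$. Choose a non-zero maximal minor $\Delta$. Hadamard's inequality gives $|\Delta|\le K^{Cm/2}$.

If the nullity modulo a prime $q$ is $s$, then $q^s$ divides $\Delta$. So the sum of the nullities over all primes is at most $Cm\ln K/(2\ln q_0)$. For large $q_0$, the second round reduces this sum to zero whp. The rank of an integer matrix over a field depends only on the characteristic, so the claim follows. ■

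**Theorem 3.** *Let $P$ have a design-like pattern, over any field and with any non-zero entries. The columns of $P_S$ are whp independent if $c<c^*_{K,1}$, and whp dependent if $c>c^*_{K,1}$. If the non-zero entries are the integers $\pm1$ and $c<c^*_{K,1}$, then whp the columns are independent over all fields simultaneously.*

*Proof.* Above the threshold, use Corollary 1. Below it, choose $c<c'<c^*_{K,1}$. Sample $S^+$ with parameter $c'$, and obtain $S$ by deleting each of its columns with probability $\zeta=1-c/c'$. By Corollary 1, $P_{S^+}$ has nullity $o(m)$ over the given field and, in the last case, modulo each fixed prime. By Lemma 2, its stopping sets have more than $\gamma m$ columns. Apply Lemma 3 with $W=S^+$. ■

In coding terms, a code with a design-like parity-check matrix has threshold $c_Km$ for iterative correction of random erasures, and threshold $c^*_{K,1}m$ for optimal correction.

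## III. Recovery Results and Further Consequences

We first apply the rank analysis to the decoder (1), which does not know the support. The minimization is over real vectors.

**Theorem 4.** *Let $P$ have a design-like pattern, and suppose that either*

- *(a) $P$ is a CRISP matrix, and $c^*=c^*_{K,2}$; or*
- *(b) $\lambda=1$, $K\ge4$, $P$ has arbitrary non-zero real entries on its pattern, and $c^*=c^*_{K,1}$.*

*If $c<c^*$, then whp almost every real $x$ with support $S$ is the unique solution of (1). If $c>c^*$, then whp no real $x$ with support $S$ is a solution of (1).*

Case (b) includes the binary incidence matrix itself, with no random phases.

*Proof.* In case (a), view $P$ as a real $2m\times n$ matrix. We claim that almost surely every set $X$ of columns has rank $\nu_2(X)$. A minor that contains a perfect matching is a non-zero polynomial when the pairs $(\cos\phi_{vj},\sin\phi_{vj})$ are replaced by pairs of indeterminates. It is affine in each pair, and an arc of a circle affinely spans the plane. So the minor is a non-zero analytic function of the phases, which proves the claim.

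If $c>c^*$, then (4) shows in both cases that $P_S$ has a non-zero kernel vector whp. Adding a suitable multiple of it to $x$ gives a sparser solution.

Now let $c<c'<c^*$, and couple $S\subset S^+$ as before. The columns of $S^+$ are whp independent. In case (b) this is Theorem 3. In case (a) it follows from the same proof, using (4) with $b=2$.

Suppose that a column $j\notin S^+$ lies in the span of $P_{S^+}$, and let $X_j\subset S^+$ be the support of its unique representation. We claim that whp all such sets have $|X_j|\ge\gamma m-1$. In case (b), the set $X_j\cup\{j\}$ is a stopping set, and part 3 of Lemma 2 applies. In case (a), this set is minimally dependent, so Hall's theorem gives $2|N(X_j)|\le|X_j|$. Peeling $X_j$ completely would need $|X_j|$ distinct rows. So $X_j$ contains a stopping set, and part 1 of Lemma 2 applies.

Thus $X_j\subset S$ has conditional probability at most $(c/c')^{\gamma m-1}$. Since $n\le m^K$, whp no column outside $S^+$ lies in the span of $P_S$. By independence, neither does any column of $S^+\setminus S$.

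It follows that no set $U\ne S$ with $|U|\le|S|$ has a span containing that of $P_S$. For each such $U$, the amplitudes for which $Px$ lies in the span of $P_U$ form a proper subspace. There are finitely many $U$, so almost every $x$ is the unique solution. ■

Our second application concerns a pattern that is balanced but not design-like. Fix $d\ge2$. The Linial–Meshulam complex $Y_d(N,a/N)$ has $N$ vertices, all faces of dimension below $d$, and each $d$-face independently with probability $a/N$. Its top boundary matrix is a random set of columns of a matrix with entries in $\{0,\pm1\}$ and parameters

$$m=\binom Nd,\qquad K=d+1,\qquad r=N-d,\qquad\lambda=1.$$

Put $a_d^*=(d+1)c^*_{d+1,1}$, so that $a_2^*\approx2.754$. Aronshtam and Linial [22] showed that the top homology is whp non-zero above $a_d^*$ over every field. Linial and Peled [17] proved the first two assertions below over $\mathbb R$. Łuczak and Peled [18] conjectured that $H_{d-1}(Y;\mathbb Z)$ is whp torsion-free whenever $a$ is bounded away from $a_d^*$.

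**Theorem 5.** *Fix $d\ge2$ and $a>0$, and let $Y=Y_d(N,a/N)$. For every field $\mathbb F$,*

$$\dim H_d(Y;\mathbb F)\Big/\binom Nd\to\delta_1\!\left(\frac a{d+1}\right)\quad\text{in probability},$$

*where $K=d+1$ in (3). If $a<a_d^*$, then whp, for all fields simultaneously, $H_d(Y;\mathbb F)$ is spanned by the boundaries of $(d+1)$-simplices whose $d$-faces all lie in $Y$. In this range $H_{d-1}(Y;\mathbb Z)$ is also whp torsion-free.*

*Proof.* The first assertion is Corollary 1. For the others, choose $a<a'<a_d^*$. Obtain $Y$ from $Y^+=Y_d(N,a'/N)$ by deleting each $d$-face with probability $1-a/a'$.

We use the following result of [23]: there is $\gamma>0$ such that whp every stopping set of at most $\gamma m$ faces in $Y^+$ contains the boundary of a $(d+1)$-simplex. Let $Z$ be the set of $d$-faces lying in such boundaries in $Y^+$. Then

$$\mathbb E|Z|\le(d+2)\binom N{d+2}(a'/N)^{d+2}=O(1).$$

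Carry out the deletions inside $Z$ first. Then, as long as a simplex boundary remains, set one of its faces aside. Whp every remaining stopping set has at least $\gamma m/2$ faces outside $Z$. By the first assertion, the nullity is $o(m)$ modulo each fixed prime.

Now carry out the deletions outside $Z$. By part 2 of Lemma 3, the remaining columns whp form a matrix $A$ with full column rank over every field. Restore the faces set aside, in reverse order. Each is an integer combination of columns already present and adds one simplex boundary to a basis of the kernel. This proves the second assertion, and shows that $A$ generates the integer image of the boundary map of $Y$.

Finally, suppose that $qz=Aw$ for a prime $q$ and integer vectors $z,w$. Independence modulo $q$ shows that $q$ divides $w$, so $z$ lies in the image of $A$. The cokernel is therefore torsion-free, and so is its subgroup $H_{d-1}(Y;\mathbb Z)$. ■

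## IV. Conclusion

For fixed $K\ge3$ and a uniformly random support, a BIBD without repeated blocks has the same asymptotic sample requirement as a random base matrix. For $K=3$, the CRISP solver needs about $1.222k$ complex samples on every such design, and ℓ₀ minimization with generic real amplitudes needs about $0.506k$. The gain expected in [2] therefore does not appear in the leading constant. Our results do not compare failure probabilities or behavior at finite length, where the choice of design may still matter.

The rank results all follow from Theorem 2, which reduces the rank of a sparse column sample with small row overlaps to a matching problem, over any field. We have not treated the critical windows, growing $K$, or the part of the Łuczak–Peled conjecture above the threshold.

## References

[1] E. Candès, J. Romberg and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information", IEEE Trans. Information Theory, 52(2), 2006.

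[2] A. Abdolhosseini Moghadam and H. Radha, "Complex Randomness-in-Structured Projections for Compressed Sensing", Technical Report, Michigan State University.

[3] M. Bakshi, S. Jaggi, S. Cai and M. Chen, "SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits", arXiv:1207.2335.

[4] X. Li, D. Yin, S. Pawar, R. Pedarsani and K. Ramchandran, "Sub-linear time support recovery for compressed sensing using sparse-graph codes", arXiv:1412.7646.

[5] M. Molloy, "Cores in random hypergraphs and Boolean formulas", Random Structures & Algorithms, 27, 2005.

[6] M. Dietzfelbinger, A. Goerdt, M. Mitzenmacher, A. Montanari, R. Pagh and M. Rink, "Tight thresholds for cuckoo hashing via XORSAT", ICALP, 2010.

[7] C. Bordenave, M. Lelarge and J. Salez, "Matchings on infinite graphs", Probability Theory and Related Fields, 157, 2013.

[8] M. Lelarge, "A new approach to the orientation of random hypergraphs", SODA, 2012.

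[9] N. Fountoulakis, M. Khosla and K. Panagiotou, "The multiple-orientability thresholds for random hypergraphs", Combinatorics, Probability and Computing, 25, 2016.

[10] O. Dubois and J. Mandler, "The 3-XORSAT threshold", FOCS, 2002.

[11] B. Pittel and G. Sorkin, "The satisfiability threshold for k-XORSAT", Combinatorics, Probability and Computing, 25, 2016.

[12] P. Ayre, A. Coja-Oghlan, P. Gao and N. Müller, "The satisfiability threshold for random linear equations", Combinatorica, 40, 2020.

[13] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich and M. Rolvien, "The rank of sparse random matrices", Random Structures & Algorithms, 62, 2023.

[14] M. Mitzenmacher and J. Thaler, "Peeling arguments and double hashing", Allerton Conference, 2012.

[15] M. Leconte, "Double hashing thresholds via local weak convergence", Allerton Conference, 2013.

[16] M. Mitzenmacher, K. Panagiotou and S. Walzer, "Load thresholds for cuckoo hashing with double hashing", SWAT, 2018.

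[17] N. Linial and Y. Peled, "On the phase transition in random simplicial complexes", Annals of Mathematics, 184, 2016.

[18] T. Łuczak and Y. Peled, "Integral homology of random simplicial complexes", Discrete & Computational Geometry, 59, 2018.

[19] O. Riordan, "The k-core and branching processes", Combinatorics, Probability and Computing, 17, 2008.

[20] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes", STOC, 2000.

[21] J. Edmonds, "Systems of distinct representatives and linear algebra", J. Research of the National Bureau of Standards, 71B, 1967.

[22] L. Aronshtam and N. Linial, "When does the top homology of a random simplicial complex vanish?", Random Structures & Algorithms, 46, 2015.

[23] L. Aronshtam, N. Linial, T. Łuczak and R. Meshulam, "Collapsibility and vanishing of top homology in random simplicial complexes", Discrete & Computational Geometry, 49, 2013.
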